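\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal Q}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\alg}{\texttt{AnonVARP}}
\allowdisplaybreaks

\title{Variance Reduction for Anonymous Clients:\\
The Complexity of Non-Convex Finite Sums without Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Server-side variance reduction corrects a client's update with a stored state, so the server has to know which state belongs to the sender. We study the case in which it is never told. In each round a uniformly random client, out of $N$, returns its gradient at the broadcast model and nothing else. This is the oracle of SGD. For $L$-smooth non-convex clients and initial gap $\Delta$, we prove that the optimal number of rounds for finding an $\eps$-stationary point is $\tilde\Theta(N^2+N^{5/4}L\Delta/\eps^2)$. Earlier results placed the coefficient of $L\Delta/\eps^2$ only between $\sqrt N$ and $N^2$. The upper bound is attained by \alg, which shares states within clusters and builds the clusters from the replies themselves. The lower bound holds for all randomized algorithms. If each client evaluates two models, or any fixed larger number, the optimal coefficient is $\tilde\Theta(N)$. Our construction also shows that in large populations the $\eps^{-4}$ rate of SGD is optimal, up to logarithms, among methods that see one gradient per sample, even when every sample function is smooth.
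\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data held by many clients, and only a few of them take part in any one round. Since their data differ, the choice of participants adds noise to each update. Jhunjhunwala et al.~\cite{fedvarp} showed that the server can remove this noise without help from the clients. Their algorithm \texttt{FedVARP} stores the latest update of each client and uses it as a control variate, in the manner of \texttt{SAGA}~\cite{saga}. Their second algorithm, \texttt{ClusterFedVARP}, saves memory by keeping one state for each cluster of similar clients.

Both algorithms need a label on every update. In cross-device FL, however, clients typically cannot be indexed~\cite{kairouz}. The same difficulty arises for a finite sum whose terms are sampled but not enumerated. Arjevani~\cite{arj17} proved that the loss of the indices forces $\Omega(N^2)$ queries. Arjevani, Daniely, Jegelka and Lin~\cite{adjl} showed that $\tilde O(N^2)$ anonymous replies determine a full gradient, and derived fast rates for convex sums.

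For non-convex sums the picture has, to our knowledge, remained incomplete. Write $R=L\Delta/\eps^2$. With indices the optimal complexity is $\Theta(N+\sqrt N R)$~\cite{spider,page,peng}. With one anonymous gradient per round, the results above give only $\Omega(N^2+\sqrt NR)$ and $\tilde O(N^2R)$. They do not say whether anonymity is a one-time cost or a permanent slowdown, nor whether it helps to evaluate a sampled client at two models. The counterpart of the second question for general distributions was posed by Arjevani et al.~\cite{acdfsw}.

\paragraph{Our Contributions.}
Our starting point is that \texttt{ClusterFedVARP} never uses the identity of a sender. It uses only the sender's cluster and the cluster sizes. We recover this information from anonymous replies, and show that the resulting rate cannot be improved.
\begin{itemize}
\item In Section~\ref{sec:alg} we propose \alg, which needs $\tilde O(N^2+N^{5/4}R)$ anonymous gradients. It assumes neither bounded heterogeneity nor any cluster structure.
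\item In Section~\ref{sec:lower} we prove a lower bound that matches up to logarithms.
\item We show that with any fixed number $B\ge2$ of models per round the complexity is $\tilde\Theta(N^2+NR)$. A second model therefore gains a polynomial factor, but the rate is still no better than that of full gradient descent with indices.
\item When heterogeneity is bounded by $\sigma_g$ and $N$ is unrestricted, we obtain the lower bound $\tilde\Omega(L\Delta\sigma_g^2/\eps^4)$ for one model per round. This answers the question of~\cite{acdfsw} for oracles that return only gradients.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Access to clients & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Indexed & $\sqrt N$ & $\sqrt N$ & \\
Anonymous, fixed $B\ge2$ & $\sqrt N$ & $N$ (\cite{adjl} with \cite{spider}) & $\tilde\Theta(N)$\\
Anonymous, $B=1$ & $\sqrt N$ & $N^2$ (\cite{adjl} with GD) & $\tilde\Theta(N^{5/4})$\\
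\bottomrule
\end{tabular}
\caption{The coefficient of $L\Delta/\eps^2$ in the number of rounds, up to logarithms.}
\end{table}

All our results concern oracle complexity. The server computes with real numbers, and its time and memory are not counted.

\section{Problem Setup}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes a large absolute constant, which may change from line to line. The objective is
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d,\quad N\ge2 .
\]

\begin{assum}[Smoothness]\label{as:smooth}
Each $\G f_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Initial gap]\label{as:gap}
$f(0)-\inf f\le\Delta$.
\end{assum}

Throughout, $R=L\Delta/\eps^2\ge2$ and $\Lambda=\ln(N+R)$. A tilde hides powers of $\Lambda$.

In a \emph{$B$-point anonymous query}, the server chooses $x^1,\dots,x^B$. An index $i$ is drawn uniformly from $[N]$, independently of the past. The server receives $\G f_i(x^1),\dots,\G f_i(x^B)$, but not $i$. This is the stochastic first-order oracle of~\cite{adjl}, without function values. Let $\Q_B$ be the least number of queries with which a randomized algorithm, given $N,L,\Delta,\eps$, returns $x$ satisfying $\|\G f(x)\|\le\eps$ with probability at least $2/3$. It must do so for every instance, in every dimension, that satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap}.

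\subsection{Counting Anonymous Clients}

The \emph{multiplicity} of a reply at $x$ is the number of clients that would give it. Multiplicities are integers, so they can be recovered by rounding~\cite{adjl}. The procedure $\texttt{Census}(x,s)$ makes $\lceil CNs\Lambda\rceil$ queries at $x$ and lists the distinct replies. To each it assigns $N$ times its observed frequency, rounded to the nearest integer. The census \emph{succeeds} if every client's reply is listed and all multiplicities below $2s$ are correct. This happens with high probability (Lemma~\ref{lem:census}).

With $s=N$ a successful census yields $\G f(x)$ exactly. Gradient descent then costs $\tilde O(N^2R)$ queries, which is our baseline.

\section{The AnonVARP Algorithm and its Convergence Analysis}\label{sec:alg}

\subsection{Proposed AnonVARP Algorithm}

Suppose the possible replies at $x$ are partitioned into clusters. Cluster $\mathcal C$ contains $|\mathcal C|$ clients and has a state $y_{\mathcal C}$, and a reply $g$ belongs to cluster $\mathcal C(g)$. From fresh replies $g^1,\dots,g^S$, the estimator of \texttt{ClusterFedVARP} is
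\begin{equation}\label{eq:cv}
\frac1S\sum_{l=1}^S\big(g^l-y_{\mathcal C(g^l)}\big)+\sum_{\mathcal C}\frac{|\mathcal C|}{N}\,y_{\mathcal C}.
\end{equation}
It is unbiased. If every reply is within distance $\delta$ of its state, its variance is at most $\delta^2/S$. The first term can be computed anonymously. The obstacle is the second term, which needs exact sizes while clients move between clusters unobserved.

\alg\ (Algorithm~\ref{alg:main}) takes steps of length $h/L$, so each client's gradient moves by at most $h$ per step. It uses \eqref{eq:cv} in two ways.

\paragraph{Clusters whose sizes cancel.}
The procedure $\texttt{Drift}(x,x')$ estimates $\G f(x')-\G f(x)$ when $\|x'-x\|\le h/L$.
\begin{enumerate}
\item Draw $k$ uniformly from $[N]$ and set $\eta=2^{-k}$. Divide the segment from $x$ to $x'$ into $2^k$ equal pieces and choose one uniformly. Call its endpoints $x^-$ and $x^+$, in this order.
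\item Run $\texttt{Census}(x^-,1)$ and $\texttt{Census}(x^+,1)$. Pool the two lists and join any two replies at distance at most $\eta h$. The clusters are the connected components. The state of a cluster is any one of its replies.
\item Compute the first term of \eqref{eq:cv} at $x^+$ and at $x^-$, each from $N$ fresh replies. Return their difference divided by $\eta$.
\end{enumerate}
Each client lies in the same cluster at both endpoints, so the unknown second terms are equal and cancel. The random scale makes long, chain-like clusters rare.

\paragraph{Clusters whose sizes are tracked.}
Errors of \texttt{Drift} accumulate, and $\texttt{Level}(t)$ resets them by estimating $\G f(x_t)$ afresh. Let $K=\lfloor\log_2N\rfloor+1$, and let $\nu(t)$ be the largest $\nu\le K$ such that $2^\nu$ divides $t$. At every step the server stores $\texttt{Census}(x_t,2^{\nu(t)})$. Let $t_0\le t$ be the latest multiple of $2^K$. The census at $t_0$ gives $\G f(x_{t_0})$ exactly.

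Put $H=6h\sqrt{\ln N}$. Call $u\in\mathbb R^d$ \emph{slow} if each projection $\langle u,\G f_i(\cdot)\rangle$ changes by at most $H$ in each step from $t_0$ to $t$. For slow $u$, Lemma~\ref{lem:track} uses the stored censuses to cut the real line into intervals of length $O(NH\ln N)$. It also finds exactly how many clients project into each interval at time $t$.

$\texttt{Level}(t)$ draws $\lceil N^{3/2}\rceil$ fresh replies at $x_t$. For every $u$, it applies \eqref{eq:cv} to their projections, with these intervals as clusters and their left endpoints as states. It clips the result to $\langle u,\G f(x_{t_0})\rangle\pm2NH$, obtaining a number $V(u)$. If the construction of the intervals breaks down, which can happen only when $u$ is not slow, it sets $V(u)=\langle u,\G f(x_{t_0})\rangle$. It returns
\[
\E_{u\sim\mathcal N(0,I)}\,[\,u\,V(u)\,].
\]
All directions share the same replies, so this expectation costs no further queries.

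\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} step parameter $h$, number of steps $T$, initial model $x_0=0$
\For{$t=0,\dots,T-1$}
\State Run and store $\texttt{Census}(x_t,2^{\nu(t)})$
\If{$\lceil\sqrt N\rceil$ divides $t$}
\State $v_t=\texttt{Level}(t)$
\Else
\State $v_t=v_{t-1}+\texttt{Drift}(x_{t-1},x_t)$
\EndIf
\State $x_{t+1}=x_t-(h/L)\,v_t/\|v_t\|$ \quad (no move if $v_t=0$)
\EndFor
\State Return a uniformly random one of $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with ClusterFedVARP.}
In~\cite{fedvarp} the clusters are given in advance, and the heterogeneity inside them leaves an error term. Our clusters change over time, and their diameters are set by the step size. No heterogeneity term remains.

\paragraph{Comparison with SPIDER.}
Normalized steps, recursive differences and periodic resets come from \texttt{SPIDER}~\cite{spider} and \texttt{SARAH}~\cite{sarah}. Those methods obtain a difference by evaluating one client at two models, and a reset by visiting all indices. Neither operation is available here.

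\subsection{Convergence Analysis of AnonVARP}

\begin{thm}[Convergence of \alg]\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:gap} hold. Set $h=\eps/(CN^{1/4}\ln^{3/2}N)$ and $T=\lceil8L\Delta/(h\eps)\rceil$. With probability at least $2/3$, the output $x$ of \alg\ satisfies $\|\G f(x)\|\le\eps$. The number of one-point anonymous queries is
\[
\underbrace{O\big(N^2\Lambda\big)}_{\text{first census}}
+\underbrace{O\Big(N^{5/4}\Lambda^{7/2}\,\frac{L\Delta}{\eps^2}\Big)}_{\text{tracking}}.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}.

\begin{rem}
A step costs $\tilde O(N)$ queries on average. The error of \texttt{Level} is $\tilde O(Nh/N^{3/4})$, and $\sqrt N$ calls of \texttt{Drift} add an error $O(N^{1/4}h)$. Both are below $\eps$ when $h\approx\eps N^{-1/4}$, which gives the exponent $5/4$.
\end{rem}

\section{Lower Bounds for Anonymous Clients}\label{sec:lower}

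\begin{thm}[One model per round]\label{thm:one}
For all sufficiently large $N$,
\[
\Q_1=\Omega\Big(N^2+\frac{N^{5/4}}{\ln^{13}N}\,\frac{L\Delta}{\eps^2}\Big).
\]
\end{thm}

The hard instance works like a conveyor belt. Two large groups of clients have gradients that are far apart, and the remaining clients fill the interval between them. As the model moves, the belt carries clients from one group to the other. This shifts $\G f$ but hardly changes the distribution of a reply.

The server can try to watch the belt move, by catching the same small packet of clients at two nearby models. A packet of size $c$ contributes to $\G f$ in proportion to $c$, but it is caught $k$ times with probability proportional to $c^k$. We choose packet sizes and directions so that the first moment carries a net flow, while the higher moments, up to order $\log N$, do not reveal its direction. The proof is in Appendix~\ref{app:lower}. A different setting of one parameter gives the following.

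\begin{coro}[Optimality of SGD]\label{cor:sgd}
Let $\sigma_g\ge C\eps$ and $R\ge C\ln^5(\sigma_g/\eps)$. For some $N\le\sigma_g^2/\eps^2$, every one-point anonymous algorithm needs
\[
\Omega\Big(\frac{L\Delta\sigma_g^2}{\eps^4\ln^{13}(\sigma_g/\eps)}\Big)
\]
queries, even on instances that also satisfy $\|\G f_i(x)-\G f(x)\|\le\sigma_g$ for all $i$ and $x$.
\end{coro}

SGD attains $O(L\Delta\sigma_g^2/\eps^4)$~\cite{gl}, while two-point queries attain order $\eps^{-3}$~\cite{spider}. Thus the second point is necessary for the faster rate. Our last theorem determines its value in a population of a given size.

\begin{thm}[Several models per round]\label{thm:two}
For $B\ge2$ we have $\Q_B=O(\Lambda(N^2+NR))$. For all sufficiently large $N$ and $1\le B\le\log_2N$,
\[
\Q_B=\Omega\Big(N^2+\frac{N}{B2^B\ln^7N}\,\frac{L\Delta}{\eps^2}\Big).
\]
This lower bound also holds if clients return their function values.
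\end{thm}

The upper bound here is a direct combination of~\cite{adjl} and~\cite{spider}. The new part is the lower bound. It implies that recovering the indexed coefficient $\sqrt N$ takes $\Omega(\log N)$ models per round.

\section{Related Work}

\paragraph{Variance Reduction with Stored States.}
\texttt{SAGA}~\cite{saga}, its non-convex version~\cite{reddi} and \texttt{FedVARP}~\cite{fedvarp} keep one state per index. $\mathcal N$-\texttt{SAGA}~\cite{hofmann} and \texttt{ClusterFedVARP} share states among similar components whose grouping is known.

\paragraph{Lower Bounds.}
Hiding a chain behind random directions is due to Woodworth and Srebro~\cite{ws} and, for non-convex functions, to Carmon et al.~\cite{cdhs}. We use it to force the server through our subproblems. Peng, Tang and Jia~\cite{peng} proved the tight indexed bound under Assumption~\ref{as:smooth}. The $\eps^{-4}$ bound of~\cite{acdfsw} does not impose smoothness on the samples. Their $\eps^{-3}$ bound under mean-squared smoothness holds for any number of simultaneous points, and so does not separate one point from two.

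\paragraph{Techniques.}
Matching moments of multiplicities comes from support-size estimation~\cite{rrss,wy}. The polynomial inequality behind Lemma~\ref{lem:poly} goes back to Ehlich and Zeller~\cite{ez}. Estimating a gradient difference through derivatives along a segment appears in~\cite{second}. The deletion argument in Lemma~\ref{lem:label} is related to leave-one-out stability in adaptive data analysis~\cite{blanc}.

\section{Conclusion}

We determined, up to logarithms, the complexity of smooth non-convex optimization with anonymous gradients, for every fixed number of models per round. With one model, states shared within clusters attain the optimal coefficient $N^{5/4}$.

Two limitations remain. First, \texttt{Drift} queries points whose distance is as small as $2^{-N}$ times the step length, so \alg\ is not a practical method as it stands. Second, Theorem~\ref{thm:one} and Corollary~\ref{cor:sgd} are proved for gradient replies only. They do not cover the protocol of~\cite{acdfsw} in which $f(x)$ is also revealed. If clients report $f_i(x)$, our results place the one-point coefficient between $N$ and $N^{5/4}$.

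\begin{thebibliography}{99}\small
\bibitem{arj17} Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. NeurIPS, 2017.
\bibitem{second} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
\bibitem{acdfsw} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{adjl} Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
\bibitem{blanc} G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.
\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
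\bibitem{saga} A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
\bibitem{ez} H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. Math. Z., 1964.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{gl} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
\bibitem{hofmann} T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: tackling the variance due to partial client participation in federated learning. UAI, 2022.
\bibitem{kairouz} P. Kairouz et al. Advances and open problems in federated learning. Found. Trends Mach. Learn., 2021.
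\bibitem{lp} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{page} Z. Li, H. Bao, X. Zhang, P. Richt\'arik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{rrss} S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.
\bibitem{reddi} S. Reddi, S. Sra, B. P\'oczos, A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.
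\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{wy} Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
\end{thebibliography}

\appendix

\section{Notations and Basic Results}

We write TV for total variation distance. The \emph{affinity} of two discrete laws $p,p'$ is $\sum_g\sqrt{p(g)p'(g)}$. If it is at least $1-\eta$, their TV distance is at most $\sqrt{2\eta}$.

\begin{lem}[Census]\label{lem:census}
$\texttt{Census}(x,s)$ fails with probability at most $3Ne^{-C\Lambda/24}$, where $C$ is the constant in its sample size.
\end{lem}
\begin{proof}
Let $S\ge CNs\Lambda$ be the sample size. A given reply is missed with probability at most $e^{-S/N}$. A multiplicity $c<2s$ is rounded correctly unless its count has relative error at least $1/(2c)$. By the Chernoff bound, this has probability at most $2e^{-S/(12cN)}$. There are at most $N$ distinct replies.
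\end{proof}

\begin{lem}[Moment matching]\label{lem:poly}
Let $J\ge2$ and $D=4J^2$. There are reals $\lambda_1,\dots,\lambda_D$ such that
\[
\sum_cc\lambda_c=1,\qquad\sum_cc^k\lambda_c=0\quad(2\le k\le J),\qquad\sum_cc|\lambda_c|\le2 .
\]
\end{lem}
\begin{proof}
Let $p$ be a polynomial of degree less than $J$. Markov's polynomial inequality on $[0,D]$ gives $\|p'\|_\infty\le(2J^2/D)\|p\|_\infty=\|p\|_\infty/2$. Every point of $[0,D]$ is within distance $1$ of $[D]$, so $|p(0)|\le\|p\|_\infty\le2\max_{c\in[D]}|p(c)|$. By Hahn--Banach there are $b_c$ with $\sum_c|b_c|\le2$ and $p(0)=\sum_cb_cp(c)$ for all such $p$. Take $\lambda_c=b_c/c$.
\end{proof}

\begin{lem}[Poisson moments]\label{lem:poisson}
Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, and let $F$ be a bounded measurable function of $k$ points. Then
\[
\E\int F\,d(\Pi-\mu)^{\otimes k}=\sum_\pi\int F_\pi\,d\mu^{\otimes|\pi|}.
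\]
Here $\pi$ ranges over partitions of $[k]$ without singleton blocks, and $F_\pi$ identifies the arguments in each block.
\end{lem}
For product functions this is the moment formula for compensated Poisson integrals~\cite[Chapter 12]{lp}. Both sides define finite signed measures, so it extends to all $F$.

\begin{lem}[Adaptive comparison]\label{lem:hell}
Let a strategy interact with one of two oracles that have discrete replies. Let $1-d_l$ be the affinity of the two laws of the $l$-th reply, given the past. For every $\eta\in(0,1)$, the two transcripts are within TV distance $\sqrt{2\eta}+\E[\sum_ld_l]/\eta$. The expectation is under the first oracle.
\end{lem}
\begin{proof}
Stop just before the query that would make $\sum d_l$ exceed $\eta$. By backward induction, if budget $\eta'$ remains, the rest of the stopped transcript has affinity at least $1-\eta'$. The inductive step is $(1-d)(1-\eta'+d)\ge1-\eta'$ for $d\le\eta'$. Hence the stopped transcripts are within $\sqrt{2\eta}$. Markov's inequality bounds the probability of stopping early.
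\end{proof}

\section{Convergence Proof for AnonVARP (Theorem~\ref{thm:upper})}\label{app:upper}

We state three lemmas, deduce the theorem, and then prove the lemmas. The algorithm runs at most $3T=O(NR)$ censuses. By Lemma~\ref{lem:census}, with probability at least $0.99$ it coincides with an idealized run in which each census is drawn conditionally on its success. We analyze the idealized run.

\subsection{Intermediate Lemmas}

\begin{lem}\label{lem:drift}
If $\|x'-x\|\le h/L$, then $\texttt{Drift}(x,x')$ has mean $\G f(x')-\G f(x)$ and variance at most $161h^2$.
\end{lem}

\begin{lem}\label{lem:track}
Let $u$ be slow, and put $\ell_k=(k+1)2^{k+1}H$. From the censuses at times $t_0,\dots,t$, one can partition $\mathbb R$ into intervals of length at most $2\ell_K$ and compute, for each interval, the number of $i$ for which it contains $\langle u,\G f_i(x_t)\rangle$.
\end{lem}

\begin{lem}\label{lem:level}
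Given the past, $\E\|\texttt{Level}(t)-\G f(x_t)\|^2=O(\sqrt N\,h^2\ln^3N)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $e_t=v_t-\G f(x_t)$. It is the error of the latest \texttt{Level} plus at most $\sqrt N$ martingale differences from \texttt{Drift}. Lemmas~\ref{lem:drift} and~\ref{lem:level} give $\E\|e_t\|^2=O(\sqrt Nh^2\ln^3N)$. With our choice of $h$, we have $\E\|e_t\|\le\eps/20$ and $h\le\eps/20$.

If $v_t\neq0$, then $\langle\G f(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|\ge\|\G f(x_t)\|-2\|e_t\|$. By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac hL\Big(\|\G f(x_t)\|-2\|e_t\|-\frac h2\Big).
\]
This also holds if $v_t=0$. Summing over $t$,
\begin{equation}\label{eq:descent}
\frac1T\sum_{t<T}\E\|\G f(x_t)\|\le\frac{L\Delta}{hT}+\frac{\eps}{10}+\frac{\eps}{40}\le\frac\eps4 .
\end{equation}
By Markov's inequality, the actual run fails with probability at most $1/4+0.01<1/3$.

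For each $\nu\le K$, at most $1+T/2^\nu$ steps have $\nu(t)=\nu$. The stored censuses therefore cost $O(N\Lambda(N+T\ln N))$ queries. The calls of \texttt{Drift} cost $O(TN\Lambda)$, and those of \texttt{Level} cost $O(N^{3/2}+TN)$. Substituting $T=O(RN^{1/4}\ln^{3/2}N)$ completes the proof. \qed

\subsection{Proofs of the Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Generate the piece as the one containing a uniform point $U$ of the segment, independent of $k$. A client's replies at $x^-$ and $x^+$ are within $\eta h$ of each other, so they lie in one cluster. Given $(k,U)$, the output therefore has mean $(\G f(x^+)-\G f(x^-))/\eta$. This vector has norm at most $h$. Its average over the $2^k$ pieces telescopes to $\G f(x')-\G f(x)$.

To bound the diameters, take a minimum spanning tree of the $N$ points $\G f_i(U)$, with edge lengths $b_e$. It does not depend on $k$. Set
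\[
W_k=\sum_e\frac{2^kb_e}{h}\,\mathbf 1\Big\{\frac{2^kb_e}{h}\le3\Big\}.
\]
Each edge contributes a geometric series to $\sum_kW_k$, with sum at most $6$. Thus $\sum_kW_k\le6N$ and $\frac1N\sum_kW_k^2\le36N$.

If a reply of client $i$ is joined to a reply of client $j$, then $\|\G f_i(U)-\G f_j(U)\|\le3\eta h$. By minimality, the tree path from $i$ to $j$ then uses only edges of length at most $3\eta h$. The same follows for any two clients in a cluster, so each cluster has diameter at most $(2+W_k)\eta h$.

The variance given $(k,U)$ is therefore at most $2h^2(2+W_k)^2/N$. Its mean over $k$ is at most $2h^2(8+72N)/N\le160h^2$. The variance of the conditional mean adds at most $h^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Identify client $i$ at time $\tau$ with $\langle u,\G f_i(x_\tau)\rangle$, and let $\rk_\tau(z)$ count the clients at or below $z$. For $I=(b,b']$, write $I^{j}=(b+jH,b'-jH]$. A client in $I^{j}$ at time $\tau+j$ was in $I$ at time $\tau$. We consider only times in $[t_0,t]$, and prove the following by induction on $k\le K$.

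\emph{Claim.} Let $2^k$ divide $\tau$. Suppose $I$ has length $\ell_k$ and contains fewer than $2^k$ clients at time $\tau$, and $\rk_\tau$ is known on $[b,b']$. Then for each $0\le j\le2^k$ one can find a point $z\in[b+jH,b'-jH]$ together with $\rk_{\tau+j}(z)$.

For $k=0$, the interval contains no client and has length $2H$. No client crosses its midpoint in one step, so the rank there is unchanged.

Let $k\ge1$. The interval $I$ contains two disjoint half-open subintervals of length $\ell_{k-1}$. One of them has fewer than $2^{k-1}$ clients, and $\rk_\tau$ tells us which. The induction hypothesis, applied to it, handles $j\le2^{k-1}$.

Now put $\tau'=\tau+2^{k-1}$ and $I'=I^{2^{k-1}}$. At time $\tau'$, the interval $I'$ contains fewer than $2^k$ clients. Since $\nu(\tau')\ge k-1$, the census at $\tau'$ gives the exact multiplicity of every reply that projects into $I'$. We know $\rk_{\tau'}$ at one point of the closure of $I'$, and hence on all of it. The length of $I'$ is $\ell_k-2^kH\ge2\ell_{k-1}$. So we can again choose a subinterval with fewer than $2^{k-1}$ clients and apply the hypothesis. This handles the remaining $j$ and proves the claim.

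At time $t_0$ all multiplicities are known, and every interval contains at most $N<2^K$ clients. Tile $\mathbb R$ by intervals of length $\ell_K$. The claim gives, in the closure of each tile, a point whose rank at time $t$ is known. These points define the partition, and differences of ranks give the counts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $E(u)=V(u)-\langle u,\G f(x_t)\rangle$. The error of the output is $\E_u[uE(u)]$. The coordinates of $u$ are orthonormal random variables, so Bessel's inequality bounds its squared norm by $\E_uE(u)^2$.

Let $u$ be slow. Then $\langle u,\G f(x_t)\rangle$ lies in the clipping interval, because $t-t_0\le2N$. The partition does not depend on the fresh replies. Averaging over those replies, Lemma~\ref{lem:track} and \eqref{eq:cv} give
\[
\E E(u)^2\le4\ell_K^2/N^{3/2}=O(\sqrt Nh^2\ln^3N).
\]

There are at most $2N^2$ gradient increments between $t_0$ and $t$, each of norm at most $h$. A Gaussian $u$ thus fails to be slow with probability at most $4N^2e^{-H^2/(2h^2)}=4N^{-16}$. For every $u$,
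\[
|E(u)|\le2NH+|\langle u,\G f(x_t)-\G f(x_{t_0})\rangle|,
\]
and the vector in this inner product has norm at most $2Nh$. By Cauchy--Schwarz, directions that are not slow contribute $O(N^2H^2N^{-8})=O(h^2)$.
\end{proof}

\section{Proofs of the Lower Bounds (Theorems~\ref{thm:one} and~\ref{thm:two}, Corollary~\ref{cor:sgd})}\label{app:lower}

We reduce optimization to reading many hidden bits, and then give two ways of hiding a bit. Let $N$ be large. Put $m=\lceil3\log_2N\rceil$ and $\alpha=1/(20m)$, and let $n$ be the largest odd integer not exceeding $N/m$.

A \emph{station} of strength $a\in(0,1]$ is a random tuple of $1$-Lipschitz functions $g_1,\dots,g_n$ on $[-\frac12,\frac12]$, whose law depends on a bit $s=\pm1$. We require $g_i(\pm\frac12)=b_i$, where the $b_i$ are fixed numbers with sum zero. The mean $\bar g=\frac1n\sum_ig_i$ must always satisfy
\begin{equation}\label{eq:station}
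|\bar g|\le4a,\qquad s\,\bar g(y)\ge a\quad\text{for }|y|\le\tfrac14 .
\end{equation}
Center independent stations at $1,\dots,T$ and set $g_i=b_i$ elsewhere. This defines $n$ clients with $1$-Lipschitz replies on $\mathbb R$.

The station is \emph{$Q$-hard} for $B$-point queries if the following holds for any fixed values of the other stations. For every anonymous strategy in which at most $Q$ queries have a point in this station's open interval, the transcripts under $s=1$ and $s=-1$ are within TV distance $\alpha$.

\subsection{Intermediate Lemmas}

\begin{lem}[Reduction]\label{lem:reduce}
Suppose a station of strength $a$ is $Q$-hard for $B$-point queries, with $BQ\le N^2$. If $T=\lfloor aR/(Cm^2)\rfloor\ge1$, then $\Q_B=\Omega(aQR/(Bm^3))$. The hard instances satisfy
\[
\|\G f_i-\G f\|=O\big(\eps m(1+\sup_{l,y}|g_l(y)|/a)\big).
\]
\end{lem}

\begin{lem}[Conveyor station]\label{lem:belt}
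Let $r=\lceil\sqrt n\rceil$ and $10\sqrt{\ln n/r}\le\beta\le\frac12$. There is a station of strength $a=\Theta(\beta/\ln^3n)$ that is $Q$-hard for one-point queries, with $Q=\Theta(\alpha^2n/(\beta^2\ln^3n))$. It satisfies $|g_i|/a=O(\sqrt n/\beta)$.
\end{lem}

\begin{lem}[Label station]\label{lem:label}
For $B\le\log_2N$, there is a station of strength $\Theta(1/n)$ that is $Q$-hard for $B$-point queries, with $Q=\Theta(\alpha^3n^2/2^B)$.
\end{lem}

\subsection{Proofs of the Theorems and the Corollary}

\paragraph{The term $N^2$.}
This is the argument of~\cite{arj17}. On $\mathbb R$, let $f_i(x)=Lx^2/2+2N\eps\sigma_ix$. The $\sigma_i$ are signs with sum $s=\pm1$, except that one is zero if $N$ is even. Then $\G f(x)=Lx+2s\eps$, and the initial gap is $2\eps^2/L\le\Delta$. An $\eps$-stationary point determines $s$. Each query reveals only one $\sigma_i$, whose two laws have Kullback--Leibler divergence $O(N^{-2})$. Hence $\Omega(N^2)$ queries are needed.

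If $T=0$ in Lemma~\ref{lem:reduce}, then $aQR/(Bm^3)=O(N^2)$. So its bound on $\Q_B$ holds in that case too.

\paragraph{Theorem~\ref{thm:one}.}
Take $\beta=10\sqrt{\ln n/r}$ in Lemma~\ref{lem:belt}. Then $a=\Theta(n^{-1/4}\ln^{-5/2}N)$ and $Q=\Theta(n^{3/2}\ln^{-6}N)$. Since $n=\Theta(N/\ln N)$, we get $aQ/m^3=\Omega(N^{5/4}\ln^{-13}N)$. Apply Lemma~\ref{lem:reduce}. \qed

\paragraph{Corollary~\ref{cor:sgd}.}
Take $\beta=\frac12$ and $N=\lfloor\sigma_g^2/(C\eps^2\ln(\sigma_g/\eps))\rfloor$. The heterogeneity in Lemma~\ref{lem:reduce} is $O(\eps\sqrt{mN})$, which is at most $\sigma_g$. We have $a=\Theta(\ln^{-3}N)$, so the assumption on $R$ gives $T\ge1$. Finally, $Q=\Theta(n\ln^{-5}N)$ and $aQ/m^3=\Theta(N\ln^{-12}N)$. \qed

\paragraph{Theorem~\ref{thm:two}.}
The lower bound follows from Lemmas~\ref{lem:reduce} and~\ref{lem:label}. Function values are treated at the end of the proof of Lemma~\ref{lem:label}.

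For the upper bound, use the normalized steps of Algorithm~\ref{alg:main} with $h=\eps/(20N)$. Every $N^2$ steps, obtain $v_t=\G f(x_t)$ from $\texttt{Census}(x_t,N)$. At other steps, add $\G f_i(x_t)-\G f_i(x_{t-1})$ from one two-point query. In the idealized run $\E\|e_t\|^2\le N^2h^2$, so \eqref{eq:descent} applies after $O(NR)$ steps. The cost is $O(\Lambda(N^2+NR))$. \qed

\subsection{Proofs of the Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{Construction.} Form $m$ groups of $n$ clients. Give group $k$ independent stations at $j=1,\dots,T$, with independent uniform bits $s_{jk}$. Draw independent keys $u_1,\dots,u_T$ uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, with $d'$ chosen below. The variables are $t\in\mathbb R$, $w\in\mathbb R^m$ and $p_1,\dots,p_T\in\mathbb R^{d'}$. Put $y_k=t+w_k/32$.

Let $\zeta$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $\theta_0=1$ and $\theta_{T+1}=0$, and for $j\in[T]$ define
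\begin{gather*}
\theta_j=1-\zeta(4\|p_j-u_j\|-1),\qquad\psi_j=e^{-\|p_j-u_j\|^2},\\
\gamma_j=\big(1-\zeta(8|t-j|-1)\big)\prod_{k=1}^m\zeta(s_{jk}w_k).
\end{gather*}
With $Z_j(t)=\zeta(4(t-j)+\frac12)$, put $\rho_0=1-Z_1$, $\rho_j=Z_j-Z_{j+1}$ for $j\in[T]$, and $\rho_{T+1}=Z_{T+1}$. These functions form a partition of unity. At any $t$, either one of them is nonzero, or two consecutive ones $\rho_{j-1},\rho_j$ are and $|t-j|\le\frac18$. Let $I_j(t)=\int_0^t\rho_j$, so that $0\le I_j\le1$ for $j\in[T]$. With $A=Cm$, define
\[
G=A\Big(t-2\sum_{j=0}^T\theta_jI_j(t)\Big)+\sum_{k=1}^m(|w_k|-1)_+^2+\sum_{j=1}^T(\|p_j\|-1)_+^2-\sum_{j=1}^T(\theta_j+\theta_{j+1}+\gamma_j\theta_{j-1})\psi_j .
\]
A client $i$ in group $k$ has $f_i=G-\frac{32N}{na}\int_0^{y_k}g_i$. The leftover clients have $f_i=G$. Writing $\bar g_k$ for the mean in group $k$,
\[
f=G-\frac{32}a\sum_{k=1}^m\int_0^{y_k}\bar g_k .
\]

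The Hessian of $G$ in $p$ is block tridiagonal with blocks of norm $O(m)$. For each $t$, only $O(1)$ blocks have mixed derivatives with $(t,w)$. So $\G G$ is $O(m)$-Lipschitz, and each $\G f_i$ is $\ell$-Lipschitz with $\ell=O(m/a)$. Also $f(0)-\inf f=O(mT)$, by \eqref{eq:station} and $t-2I_0(t)\ge-2$.

\emph{The gradient is large when $\theta_T=0$.} Suppose $\theta_T=0$ and $\|\G f\|<c_0$, for a small absolute constant $c_0$. We have $\partial_tf=A(1-2\sum_j\theta_j\rho_j)+O(m)$, with an error term that does not depend on $A$. Thus $\sum_j\theta_j\rho_j(t)\in[\frac14,\frac34]$. Among the indices with nonzero $\rho$ there are therefore $j$ and $l$, possibly equal, with $\theta_j\le\frac34$ and $\theta_l\ge\frac14$. Since $j\ne0$, $l\le T-1$ and $|j-l|\le1$, we have $j\in[T]$.

We claim that $\theta_j+\theta_{j+1}+\gamma_j\theta_{j-1}\ge\frac14$. This is clear unless $l=j-1$, in which case $|t-j|\le\frac18$. In that case fix $k$ and write $s=s_{jk}$. The term with $\gamma_j$ contributes at most $0$ to $s\,\partial_{w_k}f$, and the other $\gamma$'s contribute nothing.
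\begin{itemize}
\item If $sw_k\le-4$, then $s\,\partial_{w_k}f\le-6+4=-2$.
\item If $-4<sw_k<1$, then $|y_k-j|\le\frac14$, and \eqref{eq:station} gives $s\,\partial_{w_k}f\le-1$.
\end{itemize}
Both cases are excluded. So $s_{jk}w_k\ge1$ for all $k$, which gives $\gamma_j=1$ and proves the claim.

Since $\theta_j<1$, the distance $\delta=\|p_j-u_j\|$ exceeds $\frac14$. Move $p_j$ toward $u_j$ at unit speed. No term of $f$ increases: $\theta_j$ and $\psi_j$ are nondecreasing and have nonpositive coefficients, and $\langle p_j,u_j-p_j\rangle\le0$ when $\|p_j\|\ge1$. If $\|p_j\|\le2$, then $\delta\le3$, and the change in $\psi_j$ decreases $f$ at rate at least $\frac12\delta e^{-\delta^2}$. If $\|p_j\|>2$, the term $(\|p_j\|-1)_+^2$ decreases at rate at least $\frac23$. Either case contradicts $\|\G f\|<c_0$.

\emph{Reaching $\theta_T>0$ takes many queries.} A point \emph{touches} $j$ if $t$ or some $y_k$ lies in $(j-\frac12,j+\frac12)$. It \emph{unlocks} $j$ if $|t-j|<\frac14$ and $s_{jk}w_k>0$ for all $k$. At points that do not unlock $j$, both $\gamma_j$ and its gradient vanish. Consider an algorithm with fewer than $TQ/(2B(m+1))$ queries.

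Fix $j$ and delete from $G$ every term that involves $u_j,\dots,u_T$. The resulting run is independent of these keys. It agrees with the true run until a point unlocks $j$ or has $\theta_l>0$ for some $l\ge j$. Now $\theta_l>0$ requires $\langle p_l/\|p_l\|,u_l\rangle\ge\sqrt3/2$. For fixed $p_l$, Hoeffding's inequality bounds the probability of this by $e^{-3d'/8}$. Take a union bound over $j$, $l$, all query points and the output, and choose $d'$ large. Then, except with probability $0.01$, an output with $\theta_T>0$ requires every $j$ to have been unlocked.

Call $j$ \emph{cheap} if it is unlocked by one of the first $Q$ queries that touch it. Delete only $\gamma_j$ from $G$, and stop after $Q$ such queries. This run agrees with the true run up to the choice of the first query that unlocks $j$. It depends on $s_j=(s_{jk})_k$ only through the $m$ stations at $j$. Change these bits one at a time and use hardness. The law of the run is within $m\alpha=0.05$ of its law when all $m$ bits equal $1$. Under the latter law, the at most $BQ$ points that touch $j$ match an independent uniform sign pattern with probability at most $BQ2^{-m}\le0.01$. Hence $j$ is cheap with probability at most $0.06$.

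Each query touches at most $B(m+1)$ indices, so more than $T/2$ indices are touched by fewer than $Q$ queries. If all indices are unlocked, these are cheap. By Markov's inequality this has probability at most $0.12$. So the output has $\|\G f\|\ge c_0$ with probability at least $0.87$.

\emph{Scaling.} Let $\eps'=2\eps/c_0$ and replace $f_i(x)$ by $(\eps'^2\ell/L)f_i(Lx/(\ell\eps'))$. The new functions are $L$-smooth, and gradients are multiplied by $\eps'$. The gap is $O(\eps^2m^2T/(aL))$, which is at most $\Delta$ by the choice of $T$. The heterogeneity bound follows from the formulas for $f_i$ and $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:belt}]
Set
\[
J=\lceil10\log_2n\rceil,\qquad D=4J^2,\qquad P=16D\lceil10\ln n\rceil,\qquad M=\lfloor n/(2P)\rfloor,
\]
and take $\lambda_c$ from Lemma~\ref{lem:poly}. We describe clients as particles on a line, with $y$ as time.

\emph{Step 1: construction.} Initially each of the sites $1,\dots,M-1$ holds $P$ clients. The rest are divided as evenly as possible between the two \emph{tanks} at $0$ and $M$.

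Draw independent signs $\sigma_1,\dots,\sigma_r$ with mean $s\beta$. Condition on every partial sum being within $\beta r/2$ of its mean. By Hoeffding's inequality, this event has probability $1-O(n^{-10})$.

Divide $[-\frac12,-\frac14]$ into $r$ equal \emph{windows}, one for each sign. In a window with sign $\sigma$, draw an independent Poisson process $\Pi$ of \emph{packets} $(z,v,c)\in[1,M-1)\times\{\pm1\}\times[D]$, with intensity
\[
\mu_\sigma(dz,v,c)=(\sigma v\lambda_c)_+\,dz .
\]
Let $X_e$ be the sum of the sizes $c$ over packets with $\lfloor z\rfloor=e$. If $X_e>P/16$, discard those packets. The window has four phases of equal duration, with constant velocities in each.
\begin{enumerate}
\item For each packet, $c$ clients move from $\lfloor z\rfloor$ to $z$.
\item They move from $z$ to $z+v$.
\item They move from $z+v$ to $\lfloor z\rfloor+v$.
\item For $0\le e<M$, let $\Phi_e$ be the net number of clients transferred so far from site $e$ to site $e+1$. Move $P/4+\sigma-\Phi_e$ clients from $e$ to $e+1$, and $P/4$ clients from $e+1$ to $e$.
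\end{enumerate}
These moves are feasible, since $|\Phi_e|\le P/16$ and each interior site still holds at least $15P/16$ clients before phase 4. The tanks always hold at least $n/8$ clients each. The net transfer across every edge is exactly $\sigma$, so each interior site again holds $P$ clients when the window ends.

Keep the particles still on $[-\frac14,0]$, and extend their paths evenly to $[0,\frac12]$. Let $g_i$ be the position of client $i$ minus the initial mean position, divided by $16r$. A phase lasts $1/(16r)$ and moves a client by at most one, so $g_i$ is $1$-Lipschitz.

Each window changes the mean position by $M\sigma/n$. During a window the mean position changes by at most $4$. Since $\beta r\gg P$, condition \eqref{eq:station} holds with $a=M\beta/(32n)$. Also $|g_i|\le M/(16r)$, as required.

\emph{Step 2: blurring the tanks.} A one-point query outside the station carries no information about it. A query inside it is equivalent to a query in one of the windows.

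Modify the oracle so that a client in a tank reports either tank with probability $\frac12$. The true probabilities are $\frac12+O(\beta r/n)$. By the chain rule and Pinsker's inequality, this changes the transcript by $O(\beta r\sqrt Q/n)=O(\beta\sqrt{Q/n})$ in TV distance. Next drop the conditioning on the signs, at cost $O(n^{-10})$. The windows are now independent, and a reply depends only on the sign and packets of the window queried.

The tanks together always hold between $n_0=n-MP$ and $n_0+2P$ clients. Call a reply \emph{quiet} if it comes from one of $n_0$ designated clients currently in the tanks, or if its position lies in the \emph{core} $[3,M-3]$. Represent a quiet tank reply by a symbol $\perp$, since the strategy can toss the fair coin itself. A reply fails to be quiet with probability $O(P/n)$. Put $q=\lfloor n/(CP)\rfloor$.

\emph{Step 3: quiet replies hide the sign of a window.} Consider a strategy that makes at most $q$ queries to one window. Let $\mathcal A$ be an event, determined by its transcript and its own randomness, on which all replies are quiet. We claim that
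\begin{equation}\label{eq:quiet}
|\Pr(\mathcal A\mid\sigma=1)-\Pr(\mathcal A\mid\sigma=-1)|=O(n^{-8}).
\end{equation}

Fix the strategy's randomness. Call a transcript \emph{crowded} if more than $J$ core replies lie within distance $2$ of one real number. An interval of length $5$ contains $O(P)$ core clients at any time. A union bound shows that crowding has probability at most $M\binom q{J+1}(O(P)/n)^{J+1}\le n^{-9}$. We may therefore remove crowded transcripts from $\mathcal A$. Splitting $\mathcal A$ by the number $k\le q$ of queries, it suffices to prove the bound $O(n^{-9})$ for fixed $k$.

Let $\omega_y$ be the counting measure of the core clients at time $y$, plus mass $n_0$ at $\perp$. Then
\begin{equation}\label{eq:iter}
\Pr(\mathcal A\mid\sigma)=\E\Big[n^{-k}\int\omega_{y_1}(do_1)\cdots\int\omega_{y_k}(do_k)\,\mathbf 1_{\mathcal A}\Big],
\end{equation}
where $y_l$ is a function of the earlier replies $o_1,\dots,o_{l-1}$.

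The measure $\omega_y$ is affine in the retained packets. A packet $(z,v,c)$ adds $c\,\kappa_y(z,v)$, where $\kappa_y(z,v)$ is a signed measure that depends on neither $c$ nor $\sigma$. In phases 1--3 it is a unit mass at the packet's position minus a unit mass at $\lfloor z\rfloor$. In phase 4 it has two more unit masses, which account for the change in $\Phi_e$. We restrict it to the core. It has total variation at most $4$, and is supported within distance $2$ of $z$.

Let $\tilde\omega_y$ be the signed measure given by the same affine formula with no packets discarded. Let $Y=\sum_eX_e\mathbf 1\{X_e>P/16\}$. Then $\tilde\omega_y$ has total variation at most $n+4Y$, and equals $\omega_y$ if $Y=0$. Since $q\le n/(4D)$, replacing $\omega$ by $\tilde\omega$ changes \eqref{eq:iter} by at most $2\E[e^{Y/D};Y>0]$. The $X_e$ are independent, and
\[
\E e^{2X_e/D}=\exp\Big(\sum_c|\lambda_c|(e^{2c/D}-1)\Big)\le e^{14/D}\le2 .
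\]
Hence $\E[e^{X_e/D};X_e>P/16]\le2n^{-10}$, and the change is at most $2((1+2n^{-10})^M-1)=O(n^{-9})$.

Now write
\begin{equation}\label{eq:center}
\tilde\omega_y=\E\tilde\omega_y+\int c\,\kappa_y(z,v)\,d(\Pi-\mu_\sigma).
\end{equation}
The mean $\E\tilde\omega_y$ does not depend on $\sigma$. To see this, note that the intensities of the two directions add up to $|\lambda_c|\,dz$ for either sign.
\begin{itemize}
\item The departures from sites, and the positions in phase 1, do not depend on $v$.
\item In phase 2, packets of both directions are uniformly spread over the core at all times.
\item In phase 3, a position depends only on $z+v$. For both directions this is uniformly spread over $[2,M-2)$, and other values of $z+v$ give positions outside the core.
\item In phase 4, every edge that meets the core has
\[
\E\Phi_e=\sum_cc\big((\sigma\lambda_c)_+-(-\sigma\lambda_c)_+\big)=\sigma,
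\]
so both groups moving along it have expected size $P/4$.
\end{itemize}

Substitute \eqref{eq:center} into \eqref{eq:iter} and expand. By Fubini's theorem, each term has the form
\[
\E\int F(z_1,v_1,\dots,z_l,v_l)\,c_1\cdots c_l\,d(\Pi-\mu_\sigma)^{\otimes l},
\]
where $F$ is bounded and does not depend on $\sigma$. The adaptive choice of query times is absorbed into $F$. Apply Lemma~\ref{lem:poisson}. A block of size $b\ge2$ integrates its variables $(z,v)$ against $\sum_cc^b(\sigma v\lambda_c)_+\,dz$. For $b\le J$ this measure is the same for both signs, since the difference is $v\sum_cc^b\lambda_c\,dz=0$. A partition with a block of size $b>J$ contributes zero, because it places $b$ replies within distance $2$ of $z$, and $\mathcal A$ contains no crowded transcript. This proves \eqref{eq:quiet}.

\emph{Step 4: many windows.} Say that a window is \emph{opened} when it first gives a reply that is not quiet, or receives its $(q+1)$-st query. The expected number of opened windows is at most $Q/q+O(QP/n)=O(QP/n)$.

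Fix an event $\mathcal T$ of the full transcript. Let $\phi(b)$ be its probability when the signs have mean $b\in[-\beta,\beta]$, and put $\xi_l=\sigma_l-b$. Differentiating the law of the signs gives
\[
(1-b^2)\,\phi'(b)=\sum_{l=1}^r\E[\xi_l\mathbf 1_{\mathcal T}].
\]
Condition on everything outside window $l$. The rest of the process is then a strategy interacting with this window. By \eqref{eq:quiet}, $\E[\xi_l\mathbf 1\{\mathcal T,\ l\text{ is never opened}\}]=O(n^{-8})$.

It remains to bound $\Xi=\sum_l\xi_l\mathbf 1\{l\text{ is opened}\}$. Take $l'\ne l$ and condition as before. For $k\le q+1$, let $\mathcal A_k$ be the event that window $l$ receives a $k$-th query after $k-1$ quiet replies, with $l'$ already open. The probability that $l$ is opened at its $k$-th query, after $l'$, equals
\[
\Pr(\mathcal A_k)-\Pr(\mathcal A_k,\ k\le q,\ \text{the $k$-th reply is quiet}).
\]
Both events are covered by \eqref{eq:quiet}. Summing over $k$, the probability that $l$ is opened after $l'$ changes by only $O(n^{-7})$ when $\sigma_l$ is flipped. Hence $\E[\xi_l\xi_{l'}\mathbf 1\{l\text{ is opened after }l'\}]=O(n^{-7})$. These are all the off-diagonal terms of $\E\Xi^2$, so $\E\Xi^2=O(QP/n+n^{-6})$.

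It follows that $|\phi'(b)|=O(\sqrt{QP/n}+n^{-3})$. Integrating over $[-\beta,\beta]$ and adding the errors of Step 2, the two transcripts are within TV distance $O(\beta\sqrt{QP/n}+n^{-3})$. This is at most $\alpha$ for $Q=\lfloor\alpha^2n/(CP\beta^2)\rfloor$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Let $\varphi$ be the even function on $[-\frac12,\frac12]$ that equals $\frac1{28}$ on $[0,\frac14]$ and then interpolates linearly through $\varphi(\frac38)=-\frac5{56}$ and $\varphi(\frac12)=0$. It is $1$-Lipschitz and has integral zero. Draw labels $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ uniformly subject to $\sum_i\sigma_i=s$, and put $g_i=\sigma_i\varphi$. This is a station of strength $1/(28n)$.

Let $i^*$ be uniform among the clients with label $s$. Define a comparison oracle that answers queries with a point in this station by sampling from $[n]\setminus\{i^*\}$, and answers other queries as usual. For either $s$, the index $i^*$ is uniform and the other labels are uniform subject to sum zero. So the law of the comparison transcript does not depend on $s$.

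A reply is determined by at most $B$ labels of the sampled client. Each query thus splits the clients into at most $2^B$ classes with equal replies. If the class of $i^*$ has size $c$, the affinity between the two oracles on a query to this station is
\[
\frac{n-c+\sqrt{c(c-1)}}{\sqrt{n(n-1)}}\ge\frac{n-\frac12-\frac1{2c}}{n-\frac12}\ge1-\frac1{cn}.
\]
Given the labels, the true transcript is independent of $i^*$. There are at least $n/2$ choices of $i^*$, and the reciprocal class sizes of all clients sum to at most $2^B$. So $1/(cn)$ has mean at most $2^{B+1}/n^2$.

Apply Lemma~\ref{lem:hell} with $\eta=(2^{B+1}Q/n^2)^{2/3}$, and average over the labels and $i^*$. Under either bit, the true transcript is within $3(2^{B+1}Q/n^2)^{1/3}$ of the comparison transcript. This is at most $\alpha/2$ for $Q=\lfloor\alpha^3n^2/(C2^B)\rfloor$.

Finally, suppose clients also return function values. Since $\varphi$ has integral zero, $\int_0^yg_i$ depends only on the client's label at the station containing $y$. So there are still at most $2^B$ classes. In the proof of Lemma~\ref{lem:reduce}, the deleted terms of $G$ vanish together with their gradients on the runs being compared. Both arguments therefore apply unchanged.
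\end{proof}

\end{document}
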